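# Sharp Coupling-Precision Limits for Certified Optimization with Ising Oracles

Claude

*Autonomous unpublished manuscript*

## Abstract

Hybrid Ising–classical methods for training quantized neural networks optimize over a Boolean moment polytope, using an Ising machine as a linear minimization oracle. Their analysis requires a coupling precision that grows without bound as the tolerance shrinks. We determine the precision that is necessary when the classical processor may make arbitrarily many calls and combine the resulting inequalities. For $p$ binary variables, coefficients in $[-1,1]$ and tolerance $0<\varepsilon\le1$, the answer is $\min\{\log_2(p^{3/2}/\varepsilon),\,b^*\}$ bits, up to an additive $O(\log\log(p/\varepsilon))$. Certificates become exact at $b^*=(\tfrac12+o(1))\,p^2\log_2p$ bits. Equivalently, the cut polytope of dimension $D$ has facets with coprime coefficients of size $D^{(1/2-o(1))D}$, the largest exponent possible for any 0/1-polytope. The same holds for the moment polytope of every fixed interaction order $r\ge2$.

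## 1 Introduction

Ising machines offer a physical route to discrete problems such as the training of low-bit neural networks. Their couplings, however, are programmed with few bits, and an objective that exceeds this range must be rounded or reformulated [3]. Existing remedies add auxiliary spins [4], compress the coefficients [5], or round stochastically and aggregate several runs [6].

Li et al. [1] take another approach. They lift network training to a linear program over the Boolean moment polytope and solve it by Quantum Conditional Gradient Descent (QCGD) [2]. A classical processor handles the constraints, and the device receives a sequence of quadratic unconstrained binary optimization (QUBO) problems. For $p$ variables they show that about $\log_2(p^2/\varepsilon)$ bits give oracle error $\varepsilon$. Their Decomposed Lower-Bound Optimization (DLBO) hierarchy uses the same interface with $r$-body interactions.

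This analysis treats each call separately, which leaves a natural question. A hybrid algorithm makes many calls, and any objective is a nonnegative combination of coarse ones. *Can more calls substitute for more bits, and is there a precision beyond which further bits are useless?* Standard rounding examples do not settle this, because a lower bound must defeat every decomposition of the objective.

We study the polytope cut out by all ground-energy inequalities that a device of given precision can supply. Our contributions are as follows.

- *Exactness threshold and extremal facets.* Exact certification at fixed order $r$ needs $(\frac12+o(1))D\log_2D$ bits, where $D$ is the number of programmable coefficients. Håstad [7] and Alon and Vũ [8] obtained coefficients of this size for specially constructed threshold functions and 0/1-polytopes. We show that the cut polytope itself has them.

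- *A sharp law below the threshold.* Tolerance $\varepsilon$ needs $\log_2(p^{3/2}/\varepsilon)$ bits, up to a doubly logarithmic term. In the worst case, unlimited calls therefore save almost nothing over a single randomly rounded call.

- *A shorter QCGD schedule.* Unbiased rounding lowers the term $2\log_2p$ in the schedule of [1] to $\frac32\log_2p$.

## 2 Results

### 2.1 Framework overview

Fix $r\ge2$ and let $p\ge r$. For $x\in\{0,1\}^p$ put
$$
\psi_r(x)=\Big(\prod_{j\in S}x_j\Big)_{1\le|S|\le r}\in\{0,1\}^D,\qquad D=\sum_{l=1}^r\binom pl,\qquad \mathcal D=\operatorname{conv}\psi_r(\{0,1\}^p).
$$
The polytope $\mathcal D$ is full-dimensional. For $r=2$ it is the Boolean moment polytope of [1], also called the Boolean quadric or correlation polytope. For larger $r$ it is the domain of the shared moments in order-$r$ DLBO.

A Hamiltonian is a vector $a\in\mathbb R^D$, with ground energy $e(a)=\min_x\langle a,\psi_r(x)\rangle$. For an integer $K\ge1$, call $a$ *$K$-programmable* if $a\in\mathbb Z^D$ and $\|a\|_\infty\le K$. We count this as $\log_2K$ bits, ignoring the sign. The device is assumed to solve every programmable instance perfectly. Define
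$$
\mathcal D_K=\{X\in\mathbb R^D:\ \langle a,X\rangle\ge e(a)\text{ for every $K$-programmable }a\}.
$$
Then $\mathcal D\subseteq\mathcal D_K\subseteq[0,1]^D$. By linear programming duality,
$$
e_K(g):=\min_{X\in\mathcal D_K}\langle g,X\rangle
=\max\Big\{\sum_t\lambda_te(a_t):\ g=\sum_t\lambda_ta_t,\ \lambda_t\ge0,\ a_t\text{ $K$-programmable}\Big\}.
$$
Thus $e_K(g)$ is the best lower bound on $e(g)$ obtained by combining any number of calls with arbitrary real weights.

Every answer of the device is also a correct answer for linear minimization over $\mathcal D_K$. Hence any Lagrangian, Frank–Wolfe or cutting-plane bound that uses only convexity and the correctness of these answers remains valid over $\mathcal D_K$.

The worst-case certification gap and the required precision are
$$
\gamma_r(p,K)=\max_{\|g\|_\infty\le1}\big(e(g)-e_K(g)\big),\qquad
b_r(p,\varepsilon)=\log_2\min\{K:\gamma_r(p,K)\le\varepsilon\}.
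$$

### 2.2 Exact certification and extremal facets

Scale each facet normal of $\mathcal D$ to a vector of coprime integers. Let $K_r^*(p)$ be the largest absolute value of an entry of these vectors.

**Proposition 1 (Exactness threshold).** *If $K\ge K_r^*(p)$, then $\mathcal D_K=\mathcal D$. If $K<K_r^*(p)$, then $\gamma_r(p,K)\ge1/(DK)$.*

In particular, $b_r(p,0)=\log_2K^*_r(p)$.

**Theorem 1 (Extremal facets of Boolean moment polytopes).** *For fixed $r\ge2$ and $p\to\infty$,*
$$
\tfrac12D\log_2D-O_r(D\log\log D)\ \le\ \log_2K_r^*(p)\ \le\ \tfrac12D\log_2D .
$$
*The lower bound also holds for the logarithm of the absolute ratio of two nonzero coefficients of a single facet. In particular, $K_2^*(p)=p^{(1/2+o(1))p^2}$.*

The proof is in Supplementary Section S2. The statement about ratios shows that the facet needs a huge dynamic range even if its couplings are allowed to be real.

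The covariance map $\delta_{0i}=X_i$, $\delta_{ij}=X_i+X_j-2X_{ij}$ carries the order-two polytope onto the cut polytope on $p+1$ points [10]. It pulls an integer normal of size $K$ back to one of size at most $2pK$. Together with Hadamard's inequality, this shows that **the largest facet coefficient of the cut polytope on $n$ points is $n^{(1/2+o(1))n^2}$**.

These large numbers need not appear in the input.

**Corollary 1 (Small data can require full precision).** *There is a feasible program $\min\{\langle c,X\rangle:\mathcal AX=b,\ X\in\mathcal D\}$, with integer data of absolute value at most $D$, whose value strictly decreases when $\mathcal D$ is replaced by $\mathcal D_K$ for any $K<K_r^*(p)$.*

### 2.3 Approximate certification on pairwise hardware

**Theorem 2 (Certification gap).** *There is an absolute constant $c>0$ such that, for $p\ge2$ and $1\le K<K_2^*(p)$,*
$$
c\,\frac{p\sqrt{\min\{p,K\}}}{K\log^7(pK)}\ \le\ \gamma_2(p,K)\ \le\ \frac{2p^{3/2}}{K}.
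$$

For $K\ge p$, the gap is therefore $p^{3/2}/K$ up to logarithmic factors, until it drops to zero at $K_2^*(p)$. The upper bound is proved in Section 3.2 and the lower bound in Supplementary Section S3.

**Corollary 2 (Precision law).** *For all sufficiently large $p$ and all $0<\varepsilon\le1$,*
$$
b_2(p,\varepsilon)=\min\Big\{\log_2\frac{p^{3/2}}{\varepsilon},\ \log_2K_2^*(p)\Big\}+O\Big(\log\log\frac p\varepsilon\Big).
$$

### 2.4 Reduced-precision hybrid dynamics

*Unbiased rounding with step $h$* moves each coefficient independently to one of the two adjacent multiples of $h$, preserving its mean.

**Proposition 2 (QCGD precision schedule).** *Suppose that at iteration $t$ the device returns a ground state of the QUBO after unbiased rounding with step $2^{-d_t}$, where*
$$
d_t\ge\tfrac32\log_2p+\tfrac12\log_2(t+1)+\log_2(3/\bar\varepsilon).
$$
*Then the error for the unrounded QUBO is $\xi_t/\sqrt{t+1}$, where $\mathbb E[\xi_t^2\mid\text{past}]\le\bar\varepsilon^2$.*

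This verifies the oracle hypothesis of [1, Definition S1] with about $\frac12\log_2p$ fewer bits than the schedule given there.

## 3 Methods

### 3.1 Integer slack at a facet barycenter

**Proof of Proposition 1 and Corollary 1.** If $K\ge K^*_r(p)$, every facet inequality is programmable, so $\mathcal D_K=\mathcal D$.

Otherwise, take a coprime inward facet normal $f$ and a coordinate $S$ with $|f_S|=K_r^*(p)>K$. Let $X_0$ be the average of $D$ affinely independent vertices of that facet.

A nonzero programmable $a$ is not a multiple of $f$, so it is not constant on these vertices. Its values there are integers no smaller than the integer $e(a)$. Hence $\langle a,X_0\rangle\ge e(a)+1/D$.

Subtracting $\operatorname{sign}(f_S)/(DK)$ from coordinate $S$ of $X_0$ therefore gives a point $X_1\in\mathcal D_K$. For $g=f/|f_S|$ we have $\langle g,X_1\rangle=e(g)-1/(DK)$. This proves the proposition.

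For the corollary, minimize $\operatorname{sign}(f_S)X_S$ subject to $DX_{S'}=D(X_0)_{S'}$ for all $S'\ne S$. The facet inequality makes $X_0$ optimal over $\mathcal D$. Over $\mathcal D_K$, the point $X_1$ is feasible and strictly better. ∎

### 3.2 Unbiased coefficient rounding

**Proof of Proposition 2 and the upper bound in Theorem 2.** Let $\tilde g$ be the unbiased rounding of $g$ with step $h$, and put $\Delta=\max_x|\langle\tilde g-g,\psi_2(x)\rangle|$. Since $D\le p^2$, Hoeffding's inequality and a union bound give
$$
\Pr(\Delta^2>uh^2p^3)\le2^{p+1}e^{-2pu}.
$$
Integrating over $u\ge1$ yields $\mathbb E\Delta^2\le2h^2p^3$. A ground state of $\tilde g$ is within $2\Delta$ of optimal for $g$, which proves Proposition 2.

If $\|g\|_\infty\le1$ and $h=1/K$, then $K\tilde g$ is programmable. Every $X\in\mathcal D_K$ thus satisfies
$$
\langle g,X\rangle=\mathbb E\langle\tilde g,X\rangle\ge\mathbb E\,e(\tilde g)\ge e(g)-\mathbb E\Delta\ge e(g)-2p^{3/2}/K.\qquad∎
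$$

**Proof of Corollary 2.** Let $K$ be least with $\gamma_2(p,K)\le\varepsilon$. Then $K\le\min\{\lceil2p^{3/2}/\varepsilon\rceil,K_2^*(p)\}$. For large $p$, Theorems 1 and 2 give $\gamma_2(p,p)>1$, so $K>p$. Hence either $K=K_2^*(p)$, or Theorem 2 gives $K\ge cp^{3/2}/(\varepsilon\log^7(pK))$. Finally, $\log(pK)=O(\log(p/\varepsilon))$. ∎

### 3.3 Structure of the two lower bounds

For Theorem 1 we build a face that is a pyramid. Any polynomial vanishing on its base must obey a linear recurrence with $(1-o(1))D$ steps, and a typical step multiplies by $D^{1/2-o(1)}$. Only $o(p)$ control bits are used. Their coefficients cannot disturb the recurrence, because they cancel in $r$-fold differences.

For Theorem 2 we place the same random sign pattern in two blocks of couplings whose scales differ by a factor of order $K$. Near-optimal spin distributions can trade correlations between these blocks. A programmable Hamiltonian cannot reproduce the ratio of scales. The contraction principle bounds the resulting loss for all such Hamiltonians at once.

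## 4 Conclusion

In the worst case, additional Ising calls cannot replace coupling precision in convex certificates. The required precision follows $\log_2(p^{3/2}/\varepsilon)$ and stops growing only at the Hadamard scale, where certificates become exact.

The lower bounds concern certificates on a fixed set of variables. They do not cover auxiliary spins, branching, or additional classical constraints. In particular, the witness for Theorem 2 need not be positive semidefinite. We do not claim that the hard instances arise from a particular training set. For $K<p$, the bounds of Theorem 2 still differ by a factor $\sqrt{p/K}$, apart from logarithms.

---

# Supplementary Information

## S1 Extended Related Work

### S1.1 Large Coefficients in 0/1-Polytopes

Building on Håstad [7], Alon and Vũ [8] showed that Hadamard's bound is essentially attained by some 0/1-polytopes; see [9, Section 5]. Our recurrence follows their idea of passing through subsets of a small set and gaining a power of two at each step.

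Weights of size $p^{\Omega(p^r)}$ are known for degree-$r$ threshold and exact threshold functions [12, 13]. Those polynomials may take both signs on the cube, whereas a facet polynomial must be nonnegative everywhere.

Universality results transfer complicated facets to the traveling salesman and acyclic subgraph polytopes, at the cost of a larger dimension [14, 15]. Circuits can also be encoded by faces of the correlation polytope [16], and we use this device. On its own, it realizes a given polytope only as a projection of a face, and projection can create large coefficients. To our knowledge, neither the order $p^2\log p$ nor the leading constant in Theorem 1 has been published for cut or correlation polytopes.

### S1.2 Restricted Inequalities and Finite Precision

The relaxation $\mathcal D_K$ is a bounded-coefficient analogue of the sparse closure of Dey, Molinaro and Wang [11]. Our upper bound is a standard randomized-rounding estimate, and stochastic rounding has been used on Ising hardware [6]. The new part of Theorem 2 is the lower bound. Its auxiliary encoder is an unbiased relative of iterative frame quantization [17].

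## S2 Proof of the Extremal Facet Bound

In this section $r$ is fixed, $p$ is large, and implied constants depend only on $r$. Let $s$ be the largest integer with $s^42^s\le p$, and put
$$
m=2^s,\qquad T=\big\lfloor(1-1/s)\sqrt{p/m}\big\rfloor .
$$
Then
$$
s=\log_2p-O(\log\log p),\quad T=\Theta(s^2),\quad T^2m=(1-O(1/s))p,\quad p-T^2m\ge ms^3. \tag{S1}
$$

### S2.1 Groups, entries and the chain

**Groups.** The *data bits* are divided into groups, and certain pairs of groups are declared *linked*.

There is one *main group* for each position $(i,j)\in[T]^2$, with row $i$ and column $j$. Two main groups are linked exactly when they share a row. Each has $m$ bits, indexed by $\omega\in\{0,1\}^s$. For $a\subseteq[s]$, define 0/1 vectors in such a group by
$$
\mathsf{and}_a(\omega)=\prod_{k\in a}\omega_k,\qquad \mathsf{xor}_a(\omega)=\sum_{k\in a}\omega_k\bmod2 .
$$
The vectors $\mathsf{and}_a$ form a basis of $\mathbb R^m$, and we call them the *basis vectors* of the group. Expanding $\prod_{k\in a}(1-2\omega_k)$ gives
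$$
\mathsf{xor}_a=\sum_{\emptyset\ne b\subseteq a}(-2)^{|b|-1}\mathsf{and}_b. \tag{S2}
$$

A *block* is a set of $r$ main groups with rows $i_1<\dots<i_r$ and distinct columns $(j_1,\dots,j_r)$. Its *shift* has the same rows and the columns $(j_2,\dots,j_r,j_1)$. Shifting partitions the blocks into orbits of size $r$. List the orbits lexicographically.

Before each orbit, introduce $r$ *relay groups*. Each consists of one bit, with the unit vector as its basis vector. Let $I'$ be the row set of the orbit and $I$ that of the preceding orbit, with $I=I'$ for the first orbit. Take the bijection $i\mapsto i'$ from $I$ to $I'$ that fixes $I\cap I'$ and is increasing on the rest. Index the new relay groups by $I$, and link group $i$ to all main groups in rows $i$ and $i'$. The sets $\{i,i'\}$ are pairwise disjoint.

There are no other links. The total number of groups is $s^{O(1)}$.

**Entries.** An *entry* is a set of $r$ basis vectors from $r$ distinct, pairwise unlinked groups. We list some entries as a *chain* $E_1,\dots,E_L$. For each orbit in turn:

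1. List the *relay entry* formed by its $r$ relay groups.
2. Run through all tuples $(a_1,\dots,a_r)$ of subsets of $[s]$ with every $|a_l|\ge2$, in lexicographic order of their indicator strings. For each tuple, visit the $r$ blocks of the orbit in shift order, starting from the lexicographically first. In each block, list the *main entry* with $\mathsf{and}_{a_l}$ in row $i_l$.

The order on tuples extends coordinatewise inclusion. Consecutive entries of the chain occupy disjoint sets of groups, and the links between these two sets form a perfect matching.

**Tests.** Let $\widehat E_k$ be $E_k$ with each $\mathsf{and}_a$ replaced by $\mathsf{xor}_a$. Relay entries are left unchanged. Let $\widehat E_k+E_{k+1}$ be the set of $r$ vectors obtained by adding along the matching. The *tests* are:

- the entry $E_1$;
- all entries outside the chain;
- the sets $\widehat E_k+E_{k+1}$ for $1\le k<L$.

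Every test $\{u_1,\dots,u_r\}$ consists of nonzero 0/1 vectors and has the following property.

> **(L)** Each $u_l$ is supported in one group or in two linked groups. Groups used by different $u_l$ are distinct and unlinked.

A symmetric $r$-linear form $W$ on the data space can be evaluated on any entry or test.

**Lemma S1 (Forced growth).** *There are numbers $c_1=1,c_2,\dots,c_L$ with*
$$
\log_2|c_L|\ge\tfrac12D\log_2D-O(D\log\log D)
$$
*such that the following are equivalent for every symmetric $r$-linear form $W$:*

1. *$W$ vanishes on every test other than $E_1$;*
2. *$W$ vanishes on all entries outside the chain, and $W(E_k)=c_kW(E_1)$ for all $k$.*

**Proof.** Both conditions require $W$ to vanish on entries outside the chain, so assume this.

Expand $W(\widehat E_k+E_{k+1})$ into $2^r$ terms. A mixed term takes some vectors from $\widehat E_k$ and some from $E_{k+1}$. By (L), it is a linear combination of values of $W$ on entries. We claim that none of these entries is in the chain.

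If $E_k$ or $E_{k+1}$ is a relay entry, they contain both relay and main groups. Otherwise $E_{k+1}$ lies in the shift of the block of $E_k$. For some $l$ modulo $r$, the term takes row $i_l$ from $E_{k+1}$ and row $i_{l+1}$ from $\widehat E_k$. It therefore uses column $j_{l+1}$ twice. This proves the claim, so all mixed terms vanish.

Condition 1 is now equivalent to
$$
W(E_{k+1})=-W(\widehat E_k)\qquad(1\le k<L).
$$
For a relay entry $E_k$, this reads $W(E_{k+1})=-W(E_k)$. For a main entry with sets $a_1,\dots,a_r$, put $\lambda_k=\prod_l2^{|a_l|-1}\ge4$. By (S2), the equation becomes
$$
W(E_{k+1})=\pm\lambda_kW(E_k)+\sum_j\mu_{kj}W(E_j),\qquad|\mu_{kj}|\le\lambda_k/2,
$$
where $j$ runs over the earlier main entries of the same orbit. These recurrences define the $c_k$ and prove the equivalence.

We show that $|c_{k+1}|\ge(\lambda_k/2)|c_k|$ for every main entry with $k<L$. By induction, the values $|c_j|$ at least double at each earlier main entry of the orbit. Their sum is thus at most $|c_k|$, and the recurrence gives the inequality. Consequently,
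$$
\log_2|c_L|\ge\sum_{k<L,\ E_k\text{ main}}\Big(\sum_l|a_l|-r-1\Big).
$$
There are $(1-O(1/T))T^{2r}/r!$ blocks. In each block at most $r(s+1)m^{r-1}$ of the $m^r$ tuples are omitted, and a subset of $[s]$ has average size $s/2$. Each block therefore contributes $m^r(rs/2-O(1))$. By (S1), the total is
$$
(1-O(1/s))\,\frac{p^r}{r!}\cdot\frac{rs}2=\tfrac12D\log_2D-O(D\log\log D).\qquad∎
$$

### S2.2 Realizing the tests as a face

A *ground set* is the zero set in $\{0,1\}^p$ of a polynomial of degree at most $r$ that is nonnegative on the cube. Ground sets correspond to faces of $\mathcal D$.

If a polynomial $P_1$ of degree at most $r$ is nonnegative on the ground set of $P_0$, then its zeros in that set again form a ground set. To see this, add a large multiple of $P_0$ to $P_1$.

Write a point of the cube as $(y,x)$, where $x$ holds the data bits and $y$ the remaining *control bits*.

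**Lemma S2 (Control gadget).** *There is an injective map $\tau\mapsto y(\tau)$ on tests such that*
$$
\mathcal S=\Big\{\Big(y(\tau),\sum_l\alpha_lu_l\Big):\ \tau=\{u_1,\dots,u_r\}\text{ a test},\ \alpha\in\{0,1\}^r\Big\}
$$
*is a ground set.*

**Proof.** Number the groups using $O(\log s)$ binary digits, and give each relay bit the position $\omega=0$. For a test, put $u=\sum_lu_l$. Call the at most $2r$ groups that meet its support *active*.

Name the test by listing its active groups in increasing order, each with its vector type and its set $a$. A name has $O(s)$ bits. Names can be recognized in time $s^{O(1)}$: there are only $s^{O(1)}$ groups and orbits, and the successor of a tuple $(a_1,\dots,a_r)$ is found by binary counting.

A *cell* is a set of groups specified by prescribing at most $2r-1$ binary digits. There are $(\log s)^{O(1)}\le s$ cells. Each active group lies in a cell containing no other active group, since one digit separates it from each of the others.

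Take a NAND circuit that checks whether its input is a name and computes:

- for each group $g$, an activity flag $f_g$ and the binary digits of the number $h_g$ of ones of $u$ in $g$;
- for each cell $Q$ and position $\omega$, a flag $f_{Q,\omega}$ stating that $u_{g,\omega}=1$ for some $g\in Q$.

The check and the first item need $s^{O(1)}$ gates. Each flag in the second item needs $O(s)$ gates. The circuit thus has $O(ms^2)$ gates. By (S1), its inputs and gates fit among the control bits.

Enforce each gate $z=1-vw$ by Rosenberg's penalty $vw-2(v+w)(1-z)+3(1-z)$. This is nonnegative on the cube and vanishes exactly when the gate is correct. Use linear penalties to force acceptance and to set unused control bits to zero. The control vectors that remain are the vectors $y(\tau)$.

Next impose the nonnegative penalties
$$
x_{g,\omega}(1-f_g),\qquad x_{g,\omega}(1-f_{Q,\omega})\quad(g\in Q).
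$$
They all vanish if $x\le u$. Conversely, if they vanish and $x_{g,\omega}=1$, then $g$ is active, and a cell isolating $g$ shows that $u_{g,\omega}=1$. So $\{(y(\tau),x):x\le u\}$ is a ground set.

On this set, $n_g:=\sum_\omega x_{g,\omega}$ is at most $h_g$. Hence the quadratic polynomial
$$
\sum_{(g,g')\text{ equal or linked}}n_g(h_{g'}-n_{g'})
$$
is nonnegative there. It vanishes exactly when $n_g>0$ implies that $x$ agrees with $u$ on $g$ and on all groups linked to $g$. By (L), this means that each $u_l$ is wholly present or wholly absent. ∎

### S2.3 Proof of Theorem 1

**Upper bound.** A facet normal is proportional to the vector of signed maximal minors of a $(D-1)\times D$ matrix of vertex differences. That matrix has entries in $\{0,\pm1\}$, so Hadamard's inequality gives $K_r^*(p)\le D^{D/2}$.

**Lower bound.** Let $P(y,x)$ be multilinear of degree at most $r$. Define a symmetric $r$-linear form $W_P$ on the data space. On $r$ distinct coordinate vectors, its value is the coefficient in $P$ of the corresponding monomial in $x$. On coordinate vectors with a repetition, its value is zero. For disjointly supported $u_1,\dots,u_r$ and any $y$,
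$$
\sum_{\alpha\in\{0,1\}^r}(-1)^{r-|\alpha|}P\Big(y,\sum_l\alpha_lu_l\Big)=W_P(u_1,\dots,u_r). \tag{S3}
$$
Indeed, a monomial survives the alternating sum only if it contains a variable from each of the $r$ supports. It then contains no other variable.

Let $v^*\in\mathcal S$ be the point with test $E_1$ and $\alpha=(1,\dots,1)$. We first show that $\mathcal S\setminus\{v^*\}$ is a ground set.

For a basis vector $b$, let $b^\vee(x)$ be the coefficient of $b$ in the basis expansion of $x$. This is a linear function of the bits in the group of $b$. Put
$$
P^*(x)=\sum_{k=1}^Lc_k\prod_{b\in E_k}b^\vee(x).
$$
At a point of $\mathcal S$ with some $\alpha_l=0$, the support of $x$ does not meet $r$ pairwise unlinked groups. So $P^*=0$ there. At the remaining points, (S3) shows that $P^*$ equals the value of $W_{P^*}$ on the test.

By construction, $W_{P^*}(E_k)=c_k$, and $W_{P^*}$ vanishes on all other entries. Lemma S1 now shows that $P^*$ equals $1$ at $v^*$ and $0$ on the rest of $\mathcal S$. Hence $\mathcal S\setminus\{v^*\}$ is a ground set.

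Every proper face is the intersection of the facets containing it. Some facet therefore contains the vertices corresponding to $\mathcal S\setminus\{v^*\}$ and omits $\psi_r(v^*)$. Let $f$ be its coprime inward normal, and put $P=\langle f,\psi_r\rangle-e(f)$.

By (S3), $W_P$ vanishes on all tests except $E_1$, and $W_P(E_1)=P(v^*)\ne0$. Lemma S1 gives
$$
W_P(E_L)=c_LW_P(E_1).
$$
Since $E_1$ is a relay entry, $W_P(E_1)$ is a single nonzero coefficient of $f$. The value $W_P(E_L)$ is a sum of at most $m^r$ coefficients. So some coefficient of $f$ is at least $|c_L|/m^r$ times as large, in absolute value, as another nonzero integer coefficient. The estimate in Lemma S1 completes the proof. ∎

## S3 Proof of the Certification-Gap Lower Bound

Notation in this section is independent of Section S2. For matrices, $\langle\cdot,\cdot\rangle$, $\|\cdot\|$ and $\|\cdot\|_*$ denote the Frobenius product, the operator norm and the nuclear norm. For symmetric $N\times N$ matrices, put
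$$
A\bullet Y=\sum_{i<j}A_{ij}Y_{ij},\qquad m(A)=\min_{\sigma\in\{\pm1\}^N}A\bullet\sigma\sigma^\top .
$$

**Proposition S1 (Spin formulation).** *There is an absolute constant $C_1$ with the following property. Let $n\ge2$, $K\ge1$ and $\ell\ge C_1\log(nK)$ be integers, and let $N=(\ell^2+4)n$. Then there are symmetric matrices $J,Y$ with $|J_{ij}|\le1$ such that:*

1. *$A\bullet Y\ge m(A)$ for every symmetric integer matrix $A$ with $|A_{ij}|\le K$;*
2. *$J\bullet Y\le m(J)-n\sqrt{\min\{n,K\}}\,/(K\ell^4)$.*

Taking $C_1$ large makes $\ell$ larger than any prescribed constant. It also makes $e^{-\ell/4}$ smaller than any prescribed power of $1/(nK\ell)$. We use both facts throughout.

### S3.1 A sign matrix that resists integer shifts

**Fact S1 (Ledoux–Talagrand contraction principle [18, Lemma 26.9]).** *Let $\epsilon_i$ be independent uniform signs, let $\phi:\mathbb R\to\mathbb R$ be 1-Lipschitz, and let $\mathcal F\subset\mathbb R^k$ be bounded. Then*
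$$
\mathbb E\sup_{t\in\mathcal F}\sum_i\epsilon_i\phi(t_i)\le\mathbb E\sup_{t\in\mathcal F}\sum_i\epsilon_it_i .
$$

Let $\phi$ be the 1-periodic, 1-Lipschitz triangle wave with $\phi(t)=t$ for $|t|\le1/4$. We apply it to matrices entrywise.

**Lemma S3 (Uniform nuclear-norm bound).** *For an absolute constant $C_0\ge1$, there is $O\in\{\pm n^{-1/2}\}^{n\times n}$ such that $\|O\|\le C_0$, distinct columns of $O$ have inner products of absolute value at most $\sqrt{\ell/n}$, and*
$$
\langle\phi(F),O\rangle\le\ell\,\|F\|_*\qquad\text{for all }F\in\mathbb R^{n\times n}. \tag{S4}
$$

**Proof.** Choose the signs independently. Then $\mathbb E\|O\|$ is bounded by an absolute constant [19, Section 4.4]. For $\rho>0$ put
$$
\Phi_\rho=\rho^{-1}\sup_{\|F\|_*\le\rho}\langle\phi(F),O\rangle\ge0 .
$$
Fact S1 gives $\mathbb E\Phi_\rho\le\mathbb E\|O\|$. By Markov's and Hoeffding's inequalities, each of the following holds with probability at least $3/4$:

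- $\|O\|\le C_0$;
- the bound on column inner products;
- the sum of $\Phi_\rho$ over the powers of two in $[1/2,2n^2]$ is at most $\ell/2$.

Fix $O$ with all three properties. The third gives (S4) when $1/4<\|F\|_*\le n^2$. If $\|F\|_*\le1/4$, then $\phi(F)=F$ and the first property applies. If $\|F\|_*>n^2$, use $|\phi|\le1/4$. ∎

Put $M=\ell^2$. Choose orthogonal $n\times n$ matrices $U_1,\dots,U_M$ so that columns of different matrices among $I,O,U_1,\dots,U_M$ have inner products of absolute value at most $\sqrt{\ell/n}$. Independent Haar matrices work with positive probability, because each of the at most $N^2$ conditions fails with probability at most $2e^{-\ell/2}$.

Set
$$
\beta^2=\frac1{4K},\qquad\delta=\ell^{-2},\qquad\alpha=\frac{\beta^2\delta}{\ell},\qquad\tau^2=8C_0^2\beta^2\delta^2,
$$
$$
\theta=\frac1{\ell+1},\qquad\rho_k=6C_0(1-\theta)^{k/2},\qquad h_k=\theta\sqrt\ell\,\rho_{k-1}.
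$$
Then $h_k\le1$, $\rho_M\le\tau$ and $6\tau^2\le\alpha/2$. Define
$$
R=[\,I,\ \beta I,\ O,\ \beta O\,],\qquad V=[\,R,\ -h_1U_1,\ \dots,\ -h_MU_M\,]\in\mathbb R^{n\times N}.
$$
The columns of $V$ have norm at most one. With $\nu=\min\{n,K\}$, the off-diagonal entries of $V^\top V$ are at most $\max\{\beta,\sqrt{\ell/n}\}\le\sqrt{\ell/\nu}$ in absolute value. Let $J$ be $\sqrt{\nu/\ell}$ times the off-diagonal part of $V^\top V$, so that $|J_{ij}|\le1$.

### S3.2 A family of low-energy distributions

Let $Z\in\mathbb R^{n\times n}$ satisfy $\|Z\|\le1$. Let $\Gamma=\Gamma(Z)$ be the symmetric $4n\times4n$ matrix whose only nonzero $n\times n$ blocks are
$$
\Gamma_{13}=-\beta^2\delta Z,\qquad\Gamma_{24}=\delta Z,
$$
and their transposes. Direct multiplication gives
$$
\|\Gamma\|\le\delta,\qquad R\Gamma R^\top=0,\qquad\|R\Gamma\|\le2C_0\beta\delta. \tag{S5}
$$
We pad $\Gamma$ with zeros when comparing it with $N\times N$ matrices.

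**Lemma S4 (Trading correlations).** *There are a number $\kappa\in[1,2]$ and, for each such $Z$, a convex combination $X(Z)$ of the matrices $\sigma\sigma^\top$, $\sigma\in\{\pm1\}^N$, such that:*

1. *every entry of $X(Z)-X(0)-\kappa\Gamma(Z)$ has absolute value at most $8\ell^2e^{-\ell/4}$;*
2. *$\langle V^\top V,X(0)\rangle\le\alpha n$.*

**Proof.** Say that a random vector $u$ has *variance proxy* $a$ if $\mathbb Ee^{\langle t,u\rangle}\le e^{a\|t\|^2/2}$ for all $t$. Integrating the tail bound shows that a scalar $\mu$ with proxy $1/\ell$ satisfies
$$
\mathbb E(\mu^2-1)_+\le\zeta:=e^{-\ell/2}. \tag{S6}
$$

For $|\mu|\le1$, let $\operatorname{rd}(\mu)$ be a random sign with mean $\mu$. For $|\mu|>1$, put $\operatorname{rd}(\mu)=\mu$. Given $\mu$, the error $\operatorname{rd}(\mu)-\mu$ has mean zero and variance $(1-\mu^2)_+$. It has proxy $1$ by Hoeffding's lemma. We round vectors coordinatewise, always with fresh independent randomness.

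*Step 1: the first four blocks.* Put $\kappa=\mathbb E\max\{1,\xi_0^2\}$, where $\xi_0\sim\mathcal N(0,1/(2\ell))$. Draw
$$
\xi\sim\mathcal N\Big(0,\ \frac1{2\ell}I+\kappa\Gamma\Big),\qquad w=\operatorname{rd}(\xi).
$$
The covariance lies between $0$ and $I/\ell$. Since $\Gamma$ has zero diagonal, $\mathbb Eww^\top=\kappa(I+\Gamma)$. The vector $w$ has proxy $2$.

*Step 2: a noisy copy of $Rw$ whose moments do not depend on $Z$.* Let
$$
v=R(I+\Gamma)^{-1}w+\sqrt\kappa\,\chi,\qquad\chi\sim\mathcal N\big(0,\ \tau^2I-R\Gamma(I+\Gamma)^{-1}\Gamma R^\top\big),
$$
with $\chi$ independent of $w$. This covariance is positive semidefinite by (S5). The identity
$$
(I+\Gamma)^{-1}=I-\Gamma+\Gamma(I+\Gamma)^{-1}\Gamma
$$
and $R\Gamma R^\top=0$ give
$$
\mathbb Evw^\top=\kappa R,\qquad\mathbb Evv^\top=\kappa(RR^\top+\tau^2I),\qquad\mathbb E\|v-Rw\|^2=\kappa\tau^2n. \tag{S7}
$$
Since $\|R(I+\Gamma)^{-1}\|\le4C_0$, the vector $v$ has proxy $32C_0^2+2\tau^2\le\rho_0^2$.

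*Step 3: encoding $v$ in the remaining blocks.* Put $u_0=v/\rho_0$. For $k=1,\dots,M$, define
$$
\mu_k=\ell^{-1/2}U_k^\top u_{k-1},\qquad z_k=\operatorname{rd}(\mu_k)=\mu_k+\eta_k,\qquad u_k=\sqrt{1-\theta}\,u_{k-1}-\sqrt\theta\,U_k\eta_k .
$$
By induction, each $u_k$ has proxy $1$. So (S6) applies to every coordinate of $\mu_k$.

Since $\sqrt{\theta(1-\theta)}=\theta\sqrt\ell$, we have $\rho_{k-1}u_{k-1}-\rho_ku_k=h_kU_kz_k$. Summing over $k$, the vector $\tilde\sigma=(w,z_1,\dots,z_M)$ satisfies $V\tilde\sigma=Rw-v+\rho_Mu_M$. Therefore
$$
\mathbb E\|V\tilde\sigma\|^2\le2\kappa\tau^2n+2\rho_M^2n\le6\tau^2n\le\alpha n/2. \tag{S8}
$$

*Step 4: dependence on $Z$.* The $\eta_k$ are martingale differences, so they are uncorrelated with each other and with $(w,u_0)$. Put $\Sigma_k=\mathbb Eu_ku_k^\top$ and $H_k=\mathbb E\eta_k\eta_k^\top$. Then
$$
\Sigma_k=(1-\theta)\Sigma_{k-1}+\theta U_kH_kU_k^\top,\qquad H_k=I-\ell^{-1}\operatorname{Diag}(U_k^\top\Sigma_{k-1}U_k)+B_k .
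$$
Here $\operatorname{Diag}$ keeps the diagonal part. By (S6), $B_k$ is diagonal with entries in $[0,\zeta]$.

Let $\Delta$ denote the value at $Z$ minus the value at $0$. By (S7), $\Delta\Sigma_0=0$. Moreover,
$$
\|\Delta H_k\|\le\ell^{-1}\|\Delta\Sigma_{k-1}\|+\zeta,\qquad\|\Delta\Sigma_k\|\le\max\{\|\Delta\Sigma_{k-1}\|,\|\Delta H_k\|\}.
$$
By induction, both norms are at most $2\zeta$.

Unrolling the recursion gives $z_k=T_{k0}u_0+\sum_{j=1}^kT_{kj}\eta_j$, where the matrices $T_{kj}$ do not depend on $Z$ and have norm at most one. Hence $\|\Delta\mathbb Ez_kz_{k'}^\top\|\le2M\zeta$, and (S7) gives $\Delta\mathbb Ez_kw^\top=0$. Thus $\Delta\mathbb E\tilde\sigma\tilde\sigma^\top$ agrees entrywise with $\kappa\Gamma$ to within $2M\zeta$.

*Step 5: passing to spins.* Put $\sigma=\operatorname{sign}\tilde\sigma$ and $X(Z)=\mathbb E\sigma\sigma^\top$. Since $(|\mu|-1)_+^2\le(\mu^2-1)_+$, (S6) gives $\mathbb E(\tilde\sigma_i-\sigma_i)^2\le\zeta$. Each second moment therefore changes by at most $3\sqrt\zeta$.

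The first claim follows from $2M\zeta+6\sqrt\zeta\le8\ell^2e^{-\ell/4}$. The second follows from (S8) and $3N^2\sqrt\zeta\le\alpha n/2$. ∎

### S3.3 Proof of Proposition S1

Obtain $Y_0$ from $X(0)$ by subtracting $\alpha O$ in block $(1,3)$ and $\alpha O^\top$ in block $(3,1)$. Block $(1,3)$ of $V^\top V$ is $O$, and $\langle O,O\rangle=n$. Lemma S4 gives
$$
\langle V^\top V,Y_0\rangle\le\alpha n-2\alpha n=-\alpha n .
$$
Every spin vector has $\langle V^\top V,\sigma\sigma^\top\rangle\ge0$, and both $\sigma\sigma^\top$ and $Y_0$ have unit diagonal. Therefore
$$
m(J)-J\bullet Y_0\ge\tfrac12\sqrt{\nu/\ell}\;\alpha n=\frac{n\sqrt\nu}{8K\ell^{7/2}}. \tag{S9}
$$

Now let $A$ be a symmetric integer matrix with $|A_{ij}|\le K$. Write $A_{13}$ and $A_{24}$ for its blocks, and put $F=\beta^2A_{13}-A_{24}$. The entries of $\beta^2A_{13}$ lie in $[-1/4,1/4]$, while those of $A_{24}$ are integers. Hence $\phi(F)=\beta^2A_{13}$, and (S4) gives
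$$
\alpha\langle A_{13},O\rangle\le\delta\|F\|_* .
$$
Choose $Z$ with $\|Z\|\le1$ and $\langle F,Z\rangle=\|F\|_*$. Then $A\bullet\Gamma(Z)=-\delta\|F\|_*$. With $t=8KN^2\ell^2e^{-\ell/4}$, Lemma S4 and $\kappa\ge1$ give
$$
A\bullet Y_0\ \ge\ A\bullet X(0)-\delta\|F\|_*\ \ge\ A\bullet X(Z)-t\ \ge\ m(A)-t .
$$

To remove the error $t$, put $Y=(1-t)Y_0$. If $A$ is diagonal, the first claim is trivial. Otherwise $A\bullet\sigma\sigma^\top$ is a nonconstant integer-valued function with mean zero, so $m(A)\le-1$. Thus
$$
A\bullet Y\ge(1-t)(m(A)-t)\ge m(A).
$$
Finally, $|J\bullet Y-J\bullet Y_0|\le2tN^2$, which is less than half the bound in (S9). Since $\ell$ is large, the second claim follows. ∎

### S3.4 Proof of the lower bound in Theorem 2

Put $\ell=\lceil C_1\log(4pK)\rceil$ and $n=\lfloor p/(2\ell^2+8)\rfloor$.

If $n<2$, then $p$ is at most a constant times $\ell^2$. Since $K<K_2^*(p)$, Proposition 1 gives
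$$
\gamma_2(p,K)\ge\frac1{p^2K}\ge c\,\frac{p^{3/2}}{K\ell^7}.
$$

If $n\ge2$, apply Proposition S1 with $4K$ in place of $K$. Since $2N\le p$, we can encode $\sigma\in\{\pm1\}^N$ as a point $\iota(\sigma)\in\{0,1\}^p$. Set $x_i=(1+\sigma_i)/2$ and $x_i'=(1-\sigma_i)/2$, and set the remaining bits to zero. Expanding the products defines an affine function $\Psi$ of the off-diagonal matrix entries with
$$
\Psi(\sigma\sigma^\top)=\tfrac12\big[\psi_2(\iota(\sigma))+\psi_2(\iota(-\sigma))\big]\in\mathcal D .
$$

For a $K$-programmable $a$, we have $\langle a,\Psi(Y)\rangle=\text{const}+\frac14A\bullet Y$. Each $A_{ij}$ is a signed sum of four entries of $a$, so it is an integer of absolute value at most $4K$. The first claim of Proposition S1 yields
$$
\langle a,\Psi(Y)\rangle\ge\min_\sigma\langle a,\Psi(\sigma\sigma^\top)\rangle\ge e(a).
$$
Thus $\Psi(Y)\in\mathcal D_K$.

Let $g$ be the coefficient vector of $\sum_{i<j}J_{ij}(x_i-x_i')(x_j-x_j')$. Then $\|g\|_\infty\le1$ and $\langle g,\Psi(Y)\rangle=J\bullet Y$. This polynomial is affine in each difference $x_i-x_i'\in\{-1,0,1\}$, so it attains its minimum with all differences equal to $\pm1$. Hence $e(g)=m(J)$. The second claim of Proposition S1 gives
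$$
\gamma_2(p,K)\ge\frac{n\sqrt{\min\{n,4K\}}}{4K\ell^4}\ge c\,\frac{p\sqrt{\min\{p,K\}}}{K\ell^7}.
$$
Since $\ell$ is at most a constant times $\log(pK)$, this proves the theorem. ∎
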